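# Rescaling the radius in angular-radial models for extremes: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Theorem 3.3 of Mackay and Jonathan (2023) asserts that polar coordinates can be chosen to make the generalised Pareto (GP) parameters of the radial tail independent of angle exactly when the shape is constant and the scale factorises asymptotically as $\alpha(q)h(\mu)$. Here $q$ is the angle and $\mu$ the threshold. We show that the theorem is false as printed, so it cannot be proved at its stated strength. The coordinates it prescribes fail for correlated normal variables, and there is a continuous positive density which satisfies its hypothesis but admits no suitable coordinates at all. When the factorisation is replaced by $\alpha(q)h(\mu/\alpha(q))$, every assertion becomes true. We prove this version by a single substitution, in any dimension and for any shape parameter. We also determine exactly when the conclusions follow from the printed hypothesis.

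## 1 Introduction

### 1.1 Motivation

This note considers two questions about angular-radial models for extremes: (1) when can a change of radius remove the dependence of the radial tail on angle; and (2) which radius does so? Consider a sample from a correlated bivariate normal distribution. Measured by Euclidean distance, it extends further in some directions than in others, so a tail model needs a scale parameter at each angle. Measured by the elliptical norm, it has the same radial distribution in every direction, and one univariate model suffices.

The same reduction is available for homothetic densities, whose level sets are scaled copies of one set (Balkema and Nolde 2010; Fougères and Soulier 2010). Wadsworth et al. (2017) based a model on choosing margins and a norm for which radius and angle become independent in the limit. They observed that the elliptical norm serves for elliptical distributions, and that any norm serves under multivariate regular variation. The semi-parametric angular-radial (SPAR) model of Mackay and Jonathan (2023), hereafter MJ, instead lets the tail parameters vary with angle. Their Theorem 3.3, the only result in that paper labelled a theorem, proposes answers to both questions.

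MJ transform the joint density, integrate it to recover the angular density, relate the conditional quantiles, and then manipulate the GP formula. This gives a correct rule for transforming the scale parameter, their Corollary 3.2.1. However, the deduction of the theorem overlooks that rescaling the radius also moves the threshold, by a different factor on each ray. We keep their idea of rescaling along rays, but apply it directly to the survivor function. This removes the intermediate steps and shows what the hypothesis should be. No result of MJ is used in our proofs. We are not aware of another proof or an earlier correction.

The distinction involved is familiar in survival analysis. If the GP scale is viewed as a reciprocal hazard, the printed hypothesis is an asymptotic proportional hazards model, whereas a change of radius is an accelerated failure time model. The exact versions of these models coincide only for Weibull distributions (see e.g. Escobar and Meeker 2006, Section 3.3). Theorem 3.2 below is an asymptotic counterpart of that classical fact.

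### 1.2 Definitions and the printed statement

Let $\mathbf X\in\mathbb R^d$ have a density. Let $Q$ be an angular variable, which labels the ray from the origin through $\mathbf X$, and let $I$ be a connected set of angles. We identify angles with directions. In MJ, $d=2$ and $I$ is an interval.

A *radius* is a variable $R=\mathcal R(\mathbf X)$, where the gauge function $\mathcal R$ is positive, continuous and homogeneous of order one on the cone of rays in $I$. A ratio of two gauge functions is constant along rays. So, given one radius $R$, the others are precisely

$$S=R/a(Q),\qquad a:I\to(0,\infty)\ \text{continuous}. \tag{1}$$

Write $\bar F_R(r|q)=\Pr(R>r\mid Q=q)$, and let $e_R(q)\le\infty$ be the corresponding upper end point. Conditional distributions are computed from one fixed version of the density, and are assumed to exist for each $q\in I$. Let $G_\xi(x)=(1+\xi x)_+^{-1/\xi}$, with $G_0(x)=e^{-x}$, be the standard GP survivor function. The error of a GP approximation above the threshold $\mu$ is

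$$\Delta_R(\mu,q;\xi,\sigma)=\sup_{0\le r\le e_R(q)-\mu}\left|\frac{\bar F_R(\mu+r|q)}{\bar F_R(\mu|q)}-G_\xi(r/\sigma)\right|.$$

The SPAR assumptions for $R$ on $I$ are as follows.

- **(A1)** There are functions $\xi(q)$ and $\sigma(\mu,q)>0$ such that, for each $q\in I$, we have $\Delta_R(\mu,q;\xi(q),\sigma(\mu,q))\to0$ as $\mu\uparrow e_R(q)$.
- **(A2)** These functions can be chosen finite and continuous.
- **(A3)** The density of $Q$ is finite and continuous on $I$.

Thresholds range over $0<\mu<e_R(q)$. A function described as continuous and positive must be so at every argument arising from these thresholds. We write $u\sim v$ for $u/v\to1$, always at a fixed angle.

We call a radius $S$ *angle-free* if it satisfies (A1)–(A3) with constant shape and a continuous scale function $g(s)$ that does not depend on $q$. Theorem 3.3 of MJ asserts that the following are equivalent.

- **(i)** There is an angle-free radius.
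- **(ii)** Some radius $R$ satisfies (A1)–(A3) with constant shape and, for some continuous positive functions $\alpha$ and $h$,

$$\sigma(\mu,q)\sim\alpha(q)h(\mu),\qquad \mu\uparrow e_R(q). \tag{2}$$

It further asserts that, under (ii), the radius $R/\alpha(Q)$ is angle-free. The implication from (i) to (ii) is immediate: take $R$ angle-free and $\alpha=1$. The other two assertions are the ones at issue.

The formula $R/\alpha(Q)$ specifies only a continuous gauge function on the cone over $I$, which is why we work with that class. One may instead require gauge functions to be globally defined and piecewise smooth, as MJ do when introducing their coordinates. In that case $a$ should be restricted throughout to ratios of such functions. The proof of Theorem 2.1 and the counterexamples are unaffected.

### 1.3 Outline of the paper

Section 2 gives the corrected theorem. Section 3 presents counterexamples to the printed theorem and finds its exact range of validity. Conclusions follow in Section 4, and the proofs are collected in Appendix A.

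## 2 Effects of the choice of radius

On the ray $Q=q$, the transformation (1) is a change of units. The threshold $s$ for $S$ is the threshold $a(q)s$ for $R$, and excesses are divided by $a(q)$. The shape is therefore unchanged, and the scale becomes

$$\sigma_S(s,q)=\frac{\sigma(a(q)s,q)}{a(q)}. \tag{3}$$

This rule is verified in Appendix A. Requiring its left-hand side to be free of $q$ gives the following result.

**Theorem 2.1 (Corrected form of Theorem 3.3 of MJ).** *The following statements are equivalent.*

- **(i)** *There is an angle-free radius.*
- **(ii′)** *Some radius $R$ satisfies (A1)–(A3) with constant shape and, for some continuous positive functions $a$ and $g$,*

$$\sigma(\mu,q)\sim a(q)\,g\!\left(\frac{\mu}{a(q)}\right),\qquad \mu\uparrow e_R(q). \tag{4}$$

*Under (ii′), the radius $R/a(Q)$ is angle-free with scale $g$. Conversely, if $R$ is any radius and $R/a(Q)$ is angle-free with scale $g$, then (ii′) holds for that $R$, $a$ and $g$.*

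In particular, (4) can be tested using whichever radius is most convenient.

A second repair is to index thresholds by their conditional exceedance probability $\zeta$ in both (i) and (ii). The thresholds $s$ and $a(q)s$ in (3) have the same exceedance probability. Hence the scale of $R$ is asymptotic to $\alpha(q)h(\zeta)$ as $\zeta\downarrow0$ if and only if the scale of $R/\alpha(Q)$ is asymptotic to $h(\zeta)$. So this variant also follows from (3). It differs from the printed statement, in which the argument of $h$ is a radial threshold tending to the upper end point.

## 3 Range of validity of the printed statement

### 3.1 Counterexamples

To show that a radius is not angle-free, we must exclude every admissible scale function. The following standard form of convergence of types allows us to do this.

**Lemma 3.1 (Uniqueness of GP parameters).** *At each angle, (A1) determines the shape uniquely and the scale up to asymptotic equivalence. If $e_R(q)<\infty$, then $\sigma(\mu,q)\to0$ as $\mu\uparrow e_R(q)$.*

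In the examples, $(R,\Theta)$ are standard polar coordinates in the plane and $I$ is the whole circle. In the notation of MJ, $Q=2\Theta/\pi$. Pointwise convergence of survivor functions to a continuous survivor function is uniform, by Pólya's theorem. So (A1) holds with $\xi=0$ whenever

$$\frac{\bar F_R(\mu+x\sigma(\mu,\theta)|\theta)}{\bar F_R(\mu|\theta)}\to e^{-x},\qquad \mu\to\infty,\quad x\ge0. \tag{5}$$

**Example 1 (The prescribed radius can fail).** Let $\mathbf X$ be bivariate normal with standard margins and correlation $\rho$, where $0<|\rho|<1$. Then

$$\bar F_R(r|\theta)=\exp\left(-\frac{r^2}{2b(\theta)^2}\right),\qquad b(\theta)=\left(\frac{1-\rho^2}{1-\rho\sin2\theta}\right)^{1/2},$$

and the angular density is proportional to $b^2$. With $\sigma=b^2/\mu$, the ratio in (5) equals $\exp(-x-x^2b^2/(2\mu^2))$. Thus (ii) holds with $\alpha=b^2$ and $h(\mu)=1/\mu$.

By (3), the prescribed radius $R/\alpha(\Theta)$ has scale $1/(b(\theta)^2s)$. Since $b$ is not constant, Lemma 3.1 shows that this radius is not angle-free.

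The radius that works is $R/b(\Theta)$, the elliptical norm. It is given by Theorem 2.1 with $a=b$ and $g(s)=1/s$. MJ themselves take $\alpha=b$ when discussing elliptical distributions after their theorem. For the normal distribution, that choice satisfies (4) but not (2). ∎

**Example 2 (The equivalence can fail).** Let $\alpha(\theta)=2+\cos\theta$, and define

$$f(r\cos\theta,r\sin\theta)=\frac{\log(1+r)}{2\pi r(1+r)}\exp\left(-\frac{\log^2(1+r)}{\alpha(\theta)}\right).$$

With $f(0,0)=1/(2\pi)$, this function is continuous and positive on $\mathbb R^2$. The substitution $u=\log(1+t)$ gives

$$\int_r^\infty t\,f(t\cos\theta,t\sin\theta)\,dt=\frac{\alpha(\theta)}{4\pi}\exp\left(-\frac{\log^2(1+r)}{\alpha(\theta)}\right).$$

So $f$ is a probability density, its angular density is $\alpha/(4\pi)$, and the exponential factor on the right is $\bar F_R(r|\theta)$. Set

$$L=\log(1+\mu),\qquad h(\mu)=\frac{1+\mu}{2L},\qquad \sigma(\mu,\theta)=\alpha(\theta)h(\mu).$$

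Then $\log(1+\mu+x\sigma)=L+\delta$, where $\delta=\log(1+x\alpha/(2L))$. The ratio in (5) is $\exp(-(2L\delta+\delta^2)/\alpha)$, which tends to $e^{-x}$. Hence (ii) holds, with equality in (2).

Now let $S=R/a(\Theta)$ be any radius. By (3), it has scale

$$\sigma_S(s,\theta)=\frac{\alpha(\theta)\,(1+a(\theta)s)}{2a(\theta)\log(1+a(\theta)s)}\sim\alpha(\theta)\,\frac{s}{2\log s},\qquad s\to\infty.$$

The function $a$ has cancelled. If $S$ were angle-free with scale $g$, Lemma 3.1 would give $2g(s)\log(s)/s\to\alpha(\theta)$ for every $\theta$. This is impossible, since $\alpha$ is not constant. Therefore (i) fails.

The same contradiction arises on every interval of angles of positive length. Changing the angle function cannot help, as it only relabels the rays. ∎

### 3.2 Necessary and sufficient conditions

Recall that $h$ is regularly varying with index $\beta$, written $h\in RV_\beta$, if $h(\lambda t)/h(t)\to\lambda^\beta$ as $t\to\infty$ for all $\lambda>0$.

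**Theorem 3.2 (Exact consequences of the printed hypothesis).** *Suppose that (ii) holds for $R$, $\alpha$ and $h$. Then $e_R$ is constant on $I$, and the following statements hold.*

- **(a)** *If $\alpha$ is constant, then $R/\alpha$ is angle-free.*
- **(b)** *If $\alpha$ is not constant, an angle-free radius exists if and only if $e_R=\infty$ and $h\in RV_\beta$ for some $\beta\ne1$. The angle-free radii are then exactly*

$$S=\frac{R}{c\,\alpha(Q)^{1/(1-\beta)}},\qquad c>0. \tag{6}$$

*In particular, for non-constant $\alpha$, the radius $R/\alpha(Q)$ is angle-free if and only if $e_R=\infty$ and $h\in RV_0$.*

Example 1 has $\beta=-1$, which explains why the square root of $\alpha$ is needed. Example 2 has the excluded index $\beta=1$. Both have zero shape parameter, and this is unavoidable.

**Corollary 3.3.** *If (ii) holds with $\xi\neq0$, then $\alpha$ is constant, and both conclusions drawn from (ii) by MJ are valid.*

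The last example shows that the equivalence can also fail for light tails.

**Example 3 (Failure without regular variation).** Let $\Theta$ be uniform, let $\alpha(\theta)=2+\cos\theta$, and put

$$\bar F_R(r|\theta)=e^{-H(r)/\alpha(\theta)},\qquad H(r)=r(2+\sin\log r).$$

Here $H'(r)=2+\sin\log r+\cos\log r$ lies in $[2-\sqrt2,2+\sqrt2]$, and $H''(r)=O(1/r)$. With $h=1/H'$, Taylor's theorem gives $H(\mu+x\alpha h(\mu))-H(\mu)\to x\alpha$. So (5) holds with $\sigma=\alpha h$, and (ii) follows.

However, $h(e^\pi t)/h(t)$ is a non-constant periodic function of $\log t$, so $h$ is not regularly varying. By Theorem 3.2(b), no angle-free radius exists. ∎

## 4 Discussion and conclusions

### 4.1 Main findings

Theorem 3.3 of MJ does not hold as printed. Dividing the threshold by $\alpha(q)$ in its hypothesis restores both the equivalence and the formula for the radius. The resulting proof needs no transformation of joint densities, no conditional quantiles and no distinction between values of the shape parameter. Under the unaltered hypothesis, Theorem 3.2 proves each printed conclusion in every case where it is true.

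These results concern GP parameters at fixed angles, as does statement (i). We make no claim about the joint limit assumed by Wadsworth et al. (2017), which also involves the angular distribution of exceedances.

### 4.2 Implications for the SPAR model

In their Section 5.2, MJ apply the theorem on Laplace margins to scale functions that do not depend on the threshold. There $h=1$, so (2) and (4) coincide and the application is correct. When the scale does depend on the threshold, a product form does not by itself justify an angle-free model. For a non-constant angular factor, the threshold factor must be regularly varying with index $\beta\neq1$, and the radius must be chosen as in (6).

## Appendix A: Proofs

### Proof of Theorem 2.1

Let $S=R/a(Q)$, fix $q$, and write $a=a(q)$. Then $\bar F_S(s|q)=\bar F_R(as|q)$ and $e_S(q)=e_R(q)/a$. Substituting $r\mapsto ar$ in the supremum gives

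$$\Delta_S(s,q;\xi,\tau)=\Delta_R(as,q;\xi,a\tau)\qquad\text{for all }\xi\in\mathbb R,\ \tau>0.$$

This proves (3). In particular, $S$ satisfies (A1) with parameters $\xi$ and $g(s)$ if and only if $R$ satisfies (A1) with parameters $\xi$ and $a(q)g(\mu/a(q))$. Both scale functions are continuous, as required by (A2). Assumption (A3) involves only $Q$, so it is common to both radii.

It remains to allow asymptotic equivalence in (4) in place of equality. The function $t\mapsto G_\xi(e^t)$ is continuous with finite limits at $\pm\infty$, and hence uniformly continuous. Thus $\sup_{r\ge0}|G_\xi(r/\sigma)-G_\xi(r/\sigma')|\to0$ as $\sigma/\sigma'\to1$. So (A1) is preserved when a scale function is replaced by an equivalent one. ∎

### Proof of Lemma 3.1

We use the quantile ratio behind the estimator of Pickands (1975). Fix $q$. For $p\in(0,1)$, let $m_p(\mu)$ be the least $r$ with $\bar F_R(\mu+r|q)=p\,\bar F_R(\mu|q)$. It exists by continuity, and $0<m_p(\mu)<e_R(q)-\mu$.

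By (A1), $G_\xi(m_p/\sigma)\to p$. Since $G_\xi$ is continuous, and strictly decreasing where positive,

$$\frac{m_p(\mu)}{\sigma(\mu,q)}\to G_\xi^{-1}(p)=\frac{p^{-\xi}-1}{\xi},$$

read as $-\log p$ when $\xi=0$. Consequently

$$\frac{m_{1/4}(\mu)}{m_{1/2}(\mu)}\to2^\xi+1,\qquad \sigma(\mu,q)\sim\frac{m_{1/2}(\mu)}{G_\xi^{-1}(1/2)}.$$

The functions $m_p$ depend only on the distribution. So the first relation determines $\xi$, and the second determines $\sigma$ up to equivalence. If $e_R(q)$ is finite, then $m_{1/2}(\mu)\to0$, and hence $\sigma(\mu,q)\to0$. ∎

### Proof of Theorem 3.2

*End points.* Suppose that $e_R(q)<e_R(q')$ for two angles. Then $e_R(q)$ is finite and is an admissible threshold at $q'$, so $h$ is continuous and positive there. By (2), $\sigma(\mu,q)$ has a positive limit as $\mu\uparrow e_R(q)$. This contradicts Lemma 3.1, so $e_R$ is constant. The same argument, with $\alpha=1$, shows that every angle-free radius has a constant end point.

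*Sufficiency.* For (a), apply Theorem 2.1 with $a=\alpha$ and $g(s)=h(\alpha s)$. For (b), suppose that $e_R=\infty$ and $h\in RV_\beta$ with $\beta\ne1$. Put $a=c\,\alpha^{1/(1-\beta)}$ and $g=c^{\beta-1}h$. Then

$$a(q)\,g(\mu/a(q))\sim c^{\beta-1}a(q)^{1-\beta}h(\mu)=\alpha(q)h(\mu).$$

So (4) holds, and each radius in (6) is angle-free.

*Necessity.* Suppose that $\alpha$ is not constant and that $S=R/a(Q)$ is angle-free with scale $g$. By (2), (3) and Lemma 3.1, for each $q$,

$$g(s)\sim\frac{\alpha(q)\,h(a(q)s)}{a(q)},\qquad s\uparrow e_S. \tag{A.1}$$

If $a$ were constant, comparing (A.1) at two angles would make $\alpha$ constant. So $a$ is not constant. Since $e_R$ and $e_S=e_R/a(q)$ are both constant, they must be infinite.

Fix $q_0\in I$, and put $\lambda(q)=a(q)/a(q_0)$ and $t=a(q_0)s$. Dividing (A.1) at $q$ by (A.1) at $q_0$ gives

$$\frac{h(\lambda(q)t)}{h(t)}\to\lambda(q)\,\frac{\alpha(q_0)}{\alpha(q)},\qquad t\to\infty. \tag{A.2}$$

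We now follow the usual argument for the characterisation of regular variation (Bingham et al. 1987, Theorem 1.4.1). Consider the values $\lambda>0$ for which $\psi(\lambda)=\lim_{t\to\infty}h(\lambda t)/h(t)$ exists in $(0,\infty)$. They form a multiplicative group, on which $\psi(\lambda\lambda')=\psi(\lambda)\psi(\lambda')$.

By (A.2), this group contains $\lambda(I)$. That set is an interval of positive length, because $I$ is connected and $a$ is continuous and non-constant. The group is therefore all of $(0,\infty)$. As a pointwise limit of continuous functions, $\psi$ is measurable. Measurable solutions of Cauchy's equation are linear, so $\log\psi(e^u)=\beta u$ for some real $\beta$. Thus $h\in RV_\beta$, and (A.2) becomes

$$\left(\frac{a(q)}{a(q_0)}\right)^{1-\beta}=\frac{\alpha(q)}{\alpha(q_0)}.$$

Since $\alpha$ is not constant, $\beta\neq1$, and solving for $a$ gives (6).

Finally, a non-constant $\alpha$ is proportional to $\alpha^{1/(1-\beta)}$ if and only if $\beta=0$. This proves the last assertion. ∎

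### Proof of Corollary 3.3

Assumption (A1) places each conditional distribution in the maximum domain of attraction with index $\xi$ (Balkema and de Haan 1974; Pickands 1975). For such a distribution, with upper end point $e$, the following facts are standard (de Haan and Ferreira 2006, Theorems 1.2.1 and 1.2.5).

- If $\xi>0$, then $e=\infty$ and $\xi\mu$ is an admissible scale function.
- If $\xi<0$, then $e<\infty$ and $-\xi(e-\mu)$ is an admissible scale function.

By Theorem 3.2, $e_R$ is constant, so in either case this scale function is the same at all angles. Lemma 3.1 and (2) then give

$$\frac{\alpha(q)}{\alpha(q')}=\lim_{\mu\uparrow e_R}\frac{\sigma(\mu,q)}{\sigma(\mu,q')}=1,\qquad q,q'\in I.$$

The result follows from Theorem 3.2(a). ∎
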